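# Optimal Mean and Nearly Optimal Variance of the Regret for Convex Functions under Sub-Gradient Observation Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the regret of an online convex optimizer fluctuates when the function sequence is fixed and the sub-gradients are noisy or lost at random. We show that adaptive sub-gradient descent, whose expected regret is minimax optimal, can have regret variance of order $T^2$ over $T$ rounds, already in two dimensions. We then construct an efficient algorithm with the same worst-case guarantee on the expected regret, up to a factor $1+o(1)$, whose variance is at most $T^{o(1)}$ times the square of that guarantee. For a constant observation probability, this gives mean $O(\sqrt T)$ and variance $T^{1+o(1)}$. The result holds in every dimension and needs neither smoothness nor function values. A lower bound shows that the variance is optimal up to the factor $T^{o(1)}$.

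## I. Introduction

An online optimizer revises its decision using sub-gradients of the losses it incurs. When these come from unreliable sensors or links, two runs on the same functions receive different feedback and accumulate different losses.

Gokcesu and Kozat [1] study this setting when the sub-gradient of round $t$ is observed with probability $p_t$. For a decision set of diameter $D$ and sub-gradients of norm at most $L$, their descent method has expected regret at most $\sqrt2B$, where
$$B=DL\Big(\sum_{t=1}^T 1/p_t\Big)^{1/2}.$$
They also state that the second moment of the regret is $O(B^2)$, and conclude that its variance is optimally bounded. However, their equation (5) squares an upper bound on a regret that may be negative. The argument therefore controls only the positive part of the regret.

This leaves a natural question. *Is there a minimax optimal algorithm whose total loss is nearly the same whichever sub-gradients happen to be lost?* We show that gradient descent fails by the largest possible margin, and that a different algorithm succeeds.

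### A. Prior Art and Comparisons

Guarantees for stochastic feedback usually bound the regret from above, in expectation [2], [3] or with high probability [4]. They do not bound the variance. The known quadratic variance of Exp3 [5, Ch. 11] comes from a heavy upper tail, whereas here the upper tail is already under control.

Lower tails are studied in [6], [7]. Follow-the-regularized-leader with a fixed regularizer has nonnegative regret when it sees the whole loss function. This essentially settles our question for linear losses, where a gradient estimate is an estimate of the whole function. For nonlinear losses, the version that uses only gradients can have regret $-\Omega(T)$ [7].

The closest results concern stability [8] and reproducibility [9] of the iterates. Two runs with step size $\eta$ stay within distance $O(\eta\sqrt T)$. This gives standard deviation $O(\eta T^{3/2})$ together with mean $O(1/\eta+\eta T)$. The first bound is trivial at the optimal step size, and balancing the two gives only $T^{3/4}$. Moreover, first-order methods run at optimal accuracy can have outputs a constant distance apart [9]. Replicable online learning [10] couples two runs through a shared seed, which does not control the variation across seeds. We know of no earlier algorithm for convex losses with mean $O(\sqrt T)$ and a variance guarantee of $o(T^2)$.

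Several of our ingredients are borrowed:

- Sums of learners on dyadic intervals come from adaptive and dynamic regret [11]–[13].
- The treatment of the constraint comes from [14].
- Our potential is built from a pathwise Doob inequality [15], in the manner of [16].
- Asymmetric mixing of two strategies goes back to [17].
- Estimating a loss difference by a gradient at a random point of a segment is used in [18].

The new parts are the restart rule, the comparison of two runs, and the conversion to an optimal mean.

### B. Contributions

- We exhibit a sequence on which the descent method of [1] has variance $\Omega(T^2)$ while $B^2=O(T)$. Thus Corollaries 3 and 5 of [1] do not hold as stated.
- For every known schedule $p_1,\dots,p_T$, we give an algorithm whose regret $R_T$ satisfies
$$\mathbb E R_T\le(\sqrt2+o(1))B,\qquad \operatorname{Var}R_T\le e^{O(\sqrt{\log T\log\log T})}B^2 .$$
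It uses $O(\log T)$ vector operations and $O(1)$ projections per round.
- We show that mean $O(B)$ forces worst-case variance $\Omega(B^2)$ when $p_t=p\le1/2$ and $pT$ is large.

### C. Organization

Section II fixes the model, and Section III treats gradient descent. Section IV develops the main construction for noisy feedback. Section V adds observation failures, restores the optimal mean and proves the lower bound. Section VI concludes.

## II. Problem Formulation and Notation

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D$. After a translation, $0\in\mathcal K$. Euclidean projection onto $\mathcal K$ is written $\operatorname{Proj}$. The functions $f_1,\dots,f_T$ are convex, $L$-Lipschitz and fixed in advance. We assume $T\ge16$.

Round $t$ has a measurable random map $w\mapsto\tilde g_t(w)$ with
$$\|\tilde g_t(w)\|\le L,\qquad g_t(w):=\mathbb E\,\tilde g_t(w)\in\partial f_t(w).$$
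It also has a bit $o_t$ that equals $1$ with probability $p_t>0$. All these maps and bits are independent. The learner plays $w_t\in\mathcal K$, sees $o_t$, and sees $\tilde g_t(w_t)$ if $o_t=1$. It knows $\mathcal K$, $L$, $T$ and the $p_t$. Its regret is
$$R_T=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big),$$
where $w^*$ minimizes $\sum_tf_t$. Since $w^*$ is deterministic, $\operatorname{Var}R_T$ is the variance of the total loss.

We write $\mathbb E_t$ for expectation given everything before round $t$, $\operatorname{sd}$ for standard deviation, and $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

Given vectors $\hat g_t$, *adaptive descent* is the iteration
$$y_{t+1}=\operatorname{Proj}\Big(y_t-D\hat g_t\Big/\sqrt{2\textstyle\sum_{s\le t}\|\hat g_s\|^2}\Big),$$
with no move while the denominator is zero. By [1, Lemma 1], for every $k$ and every $u\in\mathcal K$,
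$$\sum_{t\le k}\langle\hat g_t,y_t-u\rangle\le\sqrt2D\Big(\sum_{t\le k}\|\hat g_t\|^2\Big)^{1/2}.\tag{1}$$
The method of [1] plays $w_t=y_t$ with $\hat g_t=o_t\tilde g_t(w_t)/p_t$.

## III. Variance of Online Projected Gradient Descent

In the following example, the losses hold the iterate on a rotating line and push it along that line. The rotation cancels the average push. The failures then make the iterate perform a random walk along the line, and its position enters the loss in every round.

**Theorem 1.** *Let $\mathcal K$ be the unit disk, $L=\sqrt2$ and $p_t=1/2$. For all large $T$, there is a function sequence with noiseless sub-gradients on which the method of [1] has $\operatorname{Var}R_T\ge cT^2$, where $c>0$ is absolute.*

*Proof.* All selected sub-gradients will have norm $\sqrt2$. The update at the $k$th observation is then $w\mapsto\operatorname{Proj}(w-g/\sqrt k)$. Fix a small $\epsilon\le1/100$, and put $n=\lfloor\epsilon T\rfloor$ and $t_0=T-n+1$. We take $T$ large in terms of $\epsilon$. Implied constants do not depend on $\epsilon$.

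For $t<t_0$, let $f_t(w)=\sqrt2\|w-(1/2,0)\|$. The distance $\rho_k$ to $(1/2,0)$ after $k$ observations satisfies $\rho_k\le|\rho_{k-1}-\sqrt{2/k}|$. By induction, $\rho_k\le\sqrt{2/k}$.

For $t\ge t_0$, let $\omega_t=\sqrt{2/t}$, and let $(u_t,u_t^\perp)$ be the standard basis rotated counterclockwise by $\sum_{t_0\le s<t}\omega_s$. Set
$$f_t(w)=|\langle u_t,w\rangle-1/2|-\langle u_t^\perp,w\rangle,$$
using $\operatorname{sgn}0=1$ in the sub-gradient. Write $\xi_t=\langle u_t,w_t\rangle-1/2$ and $\zeta_t=\langle u_t^\perp,w_t\rangle$.

With probability at least $3/4$, the number of observations before $t_0$ is within $\sqrt T$ of its mean. Condition on any such history. Then $|\xi_{t_0}|+|\zeta_{t_0}|=O(T^{-1/2})$. Let $\eta_t=k_t^{-1/2}$, where $k_t-1$ counts the observations before $t$. For $t\ge t_0$, we have $0.9\le\eta_t/\omega_t\le1.1$. Since $\mathbb E|k_t-t/2|=O(\sqrt T)$, we also have $\mathbb E|\eta_t-\omega_t|=O(1/T)$.

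Let $\sigma$ be the first $t\ge t_0$ with $\max(|\xi_t|,|\zeta_t|)>1/10$, capped at $T$. For $t_0\le t<\sigma$, the projection is inactive and
$$\begin{aligned}
\xi_{t+1}&=\xi_t-o_t\eta_t\operatorname{sgn}\xi_t+\omega_t\zeta_t+O(1/T),\\
\zeta_{t+1}&=\zeta_t+o_t\eta_t-\omega_t(1/2+\xi_t)+O(1/T).
\end{aligned}$$
The first line gives $\mathbb E_t\xi_{t+1}^2\le\xi_t^2-0.7\,\omega_t|\xi_t|+O(1/T)$. Summing up to $\sigma$,
$$\mathbb E\xi_\sigma^2+\mathbb E\sum_{t_0\le t<\sigma}\omega_t|\xi_t|=O(\epsilon).$$
Let $V_t=\sum_{t_0\le s<t}(o_s-1/2)\omega_s$. The second line now gives $\mathbb E\max_{t_0\le t\le\sigma}|\zeta_t-V_t|=O(\epsilon)$. Doob's inequality gives $\mathbb E\max_tV_t^2=O(\epsilon)$. Hence $\Pr(\sigma<T)=O(\epsilon)$ by Markov's inequality.

The loss from $t_0$ on is $\sum_t(|\xi_t|-\zeta_t)$. By the preceding bounds, it equals $-\sum_tV_t+\mathcal E$ with $\mathbb E[|\mathcal E|;\sigma=T]=O(\epsilon n)$. Thus
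$$\Pr(|\mathcal E|>\sqrt\epsilon\,n/6)=O(\sqrt\epsilon),$$
which is at most $1/12$ for small $\epsilon$.

The sum $\sum_tV_t=\sum_s(T-s)\omega_s(o_s-1/2)$ has variance at least $(1-o(1))\epsilon n^2/6$. By Lyapunov's central limit theorem, it exceeds $\sqrt\epsilon\,n/3$ with probability at least $1/6$, and so does its negative. The loss from $t_0$ on therefore lies above $\sqrt\epsilon\,n/6$ and below $-\sqrt\epsilon\,n/6$, each with probability at least $1/12$. The conditional variance is $\Omega(\epsilon^3T^2)$, and the law of total variance completes the proof. ∎

## IV. Concentration for Noisy Gradients

In this section every round is observed. We rescale so that $D=1$ and $L=1/2$. The horizon $n$ is a power of two, and $\ell=1+\log_2n$.

Restarting makes an algorithm forget past noise, but costs regret. Our algorithm profits from trends in the sub-gradients at every time scale, and restarts when the profit covers that cost.

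### A. The Algorithm

The *dyadic intervals* are the sets $\{(k-1)2^j+1,\dots,k2^j\}\subseteq\{1,\dots,n\}$. The letters $I$ and $J$ always denote dyadic intervals. Let $I(a)$ be the longest one whose first element is $a$. Since intersecting dyadic intervals are nested,
$$t\in J,\ \ t\ne\min J\quad\Longrightarrow\quad I(t)\subsetneq J.\tag{2}$$

Fix an integer $q\ge4$ and define
$$q'=\frac q{q-1},\qquad \lambda=2q\,n^{1/(2q)},\qquad s_J=\lambda\sqrt{|J|},$$
$$\phi(\theta,M)=2q\big(2\|\theta\|^{q-2}-M^{q-2}\big)\theta.$$

> **Alg. 1: Multi-scale descent with paid restarts.**
> Play consecutive episodes, starting at round 1. An episode starting at $a$ has *frame* $I=I(a)$. It initializes $\theta_J=0\in\mathbb R^d$ and $M_J=0$ for all $J\subseteq I$. In round $t$:
>
> 1. Set $x_t=-\sum_{J:\,t\in J\subseteq I}s_J^{1-q}\phi(\theta_J,M_J)$ and play $w_t=\operatorname{Proj}(x_t)$.
> 2. Set $h_t=\tilde g_t(w_t)+\nu_t/2$. Here $\nu_t$ is the unit vector along $x_t-w_t$, or $0$ if $x_t=w_t$.
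> 3. For each $J$ with $t\in J\subseteq I$, set $\theta_J\leftarrow\theta_J+h_t$ and then $M_J\leftarrow\max(M_J,\|\theta_J\|)$.
> 4. End the episode if $t=\max I$ or $\sum_{J\subseteq I}s_J^{1-q}M_J^q\ge96s_I$.

Only the intervals containing $t$, and the running sum in Step 4, need to be stored.

We have $\|h_t\|\le1$. For every $u\in\mathcal K$,
$$\langle\tilde g_t(w_t),w_t-u\rangle\le\langle h_t,x_t-u\rangle.\tag{3}$$
Indeed, the right side minus the left side is
$$\big(\langle\tilde g_t(w_t),x_t-w_t\rangle+\tfrac12\|x_t-w_t\|\big)+\tfrac12\langle\nu_t,w_t-u\rangle,$$
and both terms are nonnegative.

For an episode $e$, let $I_e$ be its frame, $s_e=s_{I_e}$, and $M^e_J$ the final value of $M_J$. We write $t\in e$ for its rounds. Its *energy* is
$$Z_e=\sum_{J\subseteq I_e}s_J(z^e_J)^q,\qquad z_J^e=M^e_J/s_J .$$

By Minkowski's inequality, one round increases the $q$th root of the sum in Step 4 by at most $(\sum_{J\ni t}s_J^{1-q})^{1/q}\le1$. Also, $z\le2+z^q/8$ for all $z\ge0$. These two facts give
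$$Z_e\le96\cdot2^qs_e,\qquad M^e_{I_e}\le2s_e+Z_e/8.\tag{4}$$

### B. First Moment Guarantee

We first show that energy is converted into profit.

**Lemma 1.** *Every episode satisfies $\sum_{t\in e}\langle h_t,x_t\rangle\le-Z_e/2+2s_e$.*

*Proof.* Let
$$U(\theta,M)=4\|\theta\|^q-qM^{q-2}\|\theta\|^2+(q-2)M^q,$$
so that $\nabla_\theta U=\phi$. For $r\ge0$, the weighted AM–GM inequality gives
$$4r^q+q-3\ge qr^2\Big[4\Big(1-\frac1{q-2}\Big)^{q-2}\Big]^{1/q}\ge qr^2.$$
Hence $U(\theta,M)\ge M^q$.

Consider one update $(\theta,M)\to(\theta',M')$ in Step 3. If $M'>M$, then $M'=\|\theta'\|$, and for $\mu\in[M,M']$,
$$\partial_\mu U(\theta',\mu)=q(q-2)\mu^{q-3}(\mu^2-\|\theta'\|^2)\le0.$$
So $U(\theta',M')\le U(\theta',M)$ in all cases. Between $\theta$ and $\theta'$, the Hessian of $U(\cdot,M)$ has eigenvalues at most $4q^2(M')^{q-2}$. Therefore
$$U(\theta',M')\le U(\theta,M)+\langle\phi(\theta,M),h_t\rangle+2q^2(M')^{q-2}.$$

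Sum this over the rounds of $e$ in $J$, and write $M=M_J^e$:
$$\sum_t\langle\phi(\theta_J,M_J),h_t\rangle\ge M^q-2q^2|J|M^{q-2}\ge\tfrac12M^q-\tfrac12(4q^2|J|)^{q/2}.$$
The last step follows by comparing $M^2$ with $4q^2|J|$.

Now multiply by $s_J^{1-q}$ and sum over $J$. The choice of $\lambda$ gives $s_J^{1-q}(4q^2|J|)^{q/2}=s_J/\sqrt n$. The claim follows from $\sum_{J\subseteq I_e}s_J\le4\lambda|I_e|\le4s_e\sqrt n$. ∎

Next, energy pays for the restarts.

**Lemma 2.** *Suppose an episode with frame $I$ starts at round $a$. Take any number of consecutive episodes, beginning with this one, that start inside $I$. Then*
$$\sum_es_e\le s_I+\frac1{32}\sum_eZ_e.$$

*Proof.* By (2), all these frames lie in $I$. Put $\Psi(\max I+1)=0$, and for $t\in I$ put
$$\Psi(t)=s_{I(t)}+\Psi(\max I(t)+1).$$
Then $\Psi\ge0$ and $\Psi(a)=s_I$. We follow $\Psi$ from the start of one episode to the start of the next.

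An episode that fills its frame lowers $\Psi$ by $s_e$. If $e$ ends earlier, at round $t$, then $Z_e\ge96s_e$. In this case $\Psi(t+1)-\Psi(\max I_e+1)$ is a sum of $s_J$ over successive frames strictly inside $I_e$. Their lengths strictly increase, because $|I(b)|$ is the largest power of two dividing $b-1$. The sum is thus at most $s_e\sum_{k\ge1}2^{-k/2}\le3s_e\le Z_e/32$.

In both cases $\Psi$ falls by at least $s_e-Z_e/32$. Summing proves the claim. ∎

**Corollary 1.** *Alg. 1 satisfies $\mathbb ER_n\le4\lambda\sqrt n$.*

*Proof.* We have $\|w^*\|\le1$ and $\|\sum_{t\in e}h_t\|\le M^e_{I_e}$. By (3), (4) and the two lemmas,
$$\sum_t\langle\tilde g_t(w_t),w_t-w^*\rangle\le\sum_e\big(4s_e-\tfrac38Z_e\big)\le4\lambda\sqrt n.$$
Take expectations and use convexity. ∎

### C. Variance Guarantee

The energy also limits how fast the decisions move.

**Lemma 3.** *For each episode $e$, there are vectors $\Delta_J^e$, $J\subsetneq I_e$, such that*
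$$w_t=w_{\min I}+\sum_{J:\,t\in J\subsetneq I}\Delta^e_J\qquad\text{whenever } t\in e\text{ and }t\in I\subseteq I_e,\tag{5}$$
$$\Big(\sum_Js_J\|\Delta^e_J\|^{q'}\Big)^{1/q'}\le9q^3Z_e^{1/q'}.\tag{6}$$

*Proof.* We drop the index $e$. Let $J^{(k)}$ be the dyadic interval of length $2^k|J|$ containing $J$. Set $\Delta_J=w_{\min J}-w_{\min J^{(1)}}$ if $\min J$ is a round of the episode, and $\Delta_J=0$ otherwise. Then (5) is a telescoping sum.

A nonzero $\Delta_J$ requires $J$ to be the right half of $J^{(1)}$. Let $J^-$ be the left half. At the rounds $\min J^-$ and $\min J$, all active intervals of length at most $|J|$ have state $(0,0)$. They contribute nothing in Step 1. The other active intervals are the $J^{(k)}$, $k\ge1$, inside the frame. Between these two rounds, each of their variables $\theta$ and $M$ changes by at most $M_{J^-}$.

On the convex set $\{\|\theta\|\le M\le\bar M\}$,
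$$\|\partial_\theta\phi\|+\|\partial_M\phi\|\le\big(4q(q-1)+2q+2q(q-2)\big)\bar M^{q-2}\le6q^2\bar M^{q-2}.$$
Projection is nonexpansive, so
$$\|\Delta_J\|\le6q^2\sum_{k\ge1}2^{-k/2}z_{J^{(k)}}^{q-2}\,z_{J^-}.$$

For each $k$, we have $\sum_Js_Jz_{J^{(k)}}^q\le2^{k/2}Z$ and $\sum_Js_Jz_{J^-}^q\le Z$. By Hölder's inequality, the $k$th term has weighted $q'$-norm at most
$$2^{-k/2}(2^{k/2}Z)^{(q-2)/q}Z^{1/q}=2^{-k/q}Z^{1/q'}.$$
Minkowski's inequality and $\sum_{k\ge1}2^{-k/q}\le3q/2$ give (6). ∎

Now take two independent runs on the same functions, and mark the second with primes. A *meeting time* is a round at which both start an episode. We also count $n+1$ as a meeting time. The next lemma is the key step: between meetings, convexity prevents either run from accumulating much energy.

**Lemma 4.** *Let both runs start an episode at $a$. Let $W$ be the set of rounds from $a$ up to, but excluding, the next meeting time. Then $\mathcal D_a=\sum_{t\in W}(f_t(w_t)-f_t(w'_t))$ satisfies*
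$$\operatorname{rms}(\mathcal D_a)\le(Cq^3\ell)^q\,s_{I(a)}.$$

*Proof.* Write $I=I(a)$. By (2), $W\subseteq I$. In each run, $W$ is a union of complete episodes. Let $Z$ and $\Sigma$ be the sums of $Z_e$ and $s_e$ over these episodes in both runs. Lemma 2 gives
$$\Sigma\le2s_I+Z/32.\tag{7}$$

*Step 1: convexity.* Put
$$X=\sum_{t\in W}\langle h_t,w'_t\rangle,\qquad \mathcal N=\sum_{t\in W}\langle g_t(w_t)-\tilde g_t(w_t),w_t-w'_t\rangle,$$
and define $X'$ and $\mathcal N'$ by exchanging the runs. Both $\mathcal N$ and $\mathcal N'$ are stopped martingales with second moment at most $|I|$. By convexity and (3),
$$\mathcal D_a\le\sum_{t\in W}\langle h_t,x_t\rangle-X+\mathcal N,\qquad-\mathcal D_a\le\sum_{t\in W}\langle h'_t,x'_t\rangle-X'+\mathcal N'.$$
Let $Y=2\Sigma+|X|+|X'|+|\mathcal N|+|\mathcal N'|$. Applying Lemma 1 to each inequality, and then to their sum, gives
$$|\mathcal D_a|\le Y,\qquad Z\le2Y.\tag{8}$$

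*Step 2: overlapping episodes.* Consider the pairs of overlapping episodes, one from each run. Their overlaps partition $W$. In each pair, call the episode that starts earlier *outer* and the other *inner*. The only tie is at $a$, and we break it arbitrarily.

By (2), the inner frame lies in the outer frame. An episode is inner in at most one pair, since its partner must be in progress at its first round.

Suppose $e$ is outer in some pair. Then each run has an episode whose frame lies in $I_e$. By (2), each run has an episode ending at $\max I_e$, so $W$ ends no later than that. Every episode of $W$ starting after $e$ thus starts inside $I_e$ and has a strictly smaller frame.

Consequently, at most two outer episodes have frame $I$, and at most one has a frame of each smaller length. Let $Z_o$ be the total energy of the episodes that are outer in some pair. By (4),
$$Z_o\le96\cdot2^q\Big(2+\sum_{k\ge1}2^{-k/2}\Big)s_I\le480\cdot2^qs_I.\tag{9}$$

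*Step 3: the cross terms.* Take a pair with outer episode $e$, inner episode $i$ and overlap $S$. Superscripts indicate the episode to which a variable belongs.

The overlap starts at $\min I_i$, where $w^i=0$. For $J\subseteq I_i$, the set $J\cap S$ is an initial segment of $J$. The sums of $h^e_t$ and $h^i_t$ over it therefore have norms at most $M_J^e$ and $M_J^i$. Applying (5) to both episodes on the interval $I_i$,
$$\Big|\sum_{t\in S}\langle h^i_t,w^e_t\rangle\Big|+\Big|\sum_{t\in S}\langle h^e_t,w^i_t\rangle\Big|\le M^i_{I_i}+\sum_{J\subsetneq I_i}s_J\big(z^i_J\|\Delta^e_J\|+z^e_J\|\Delta^i_J\|\big).$$

Sum over all pairs. Each $(i,J)$ occurs at most once. Each $(e,J)$ occurs at most $\ell$ times, because the corresponding partners of $e$ have distinct frames containing $J$. Hölder's inequality, (4) and (6) yield
$$|X|+|X'|\le2\Sigma+\frac Z8+9q^3\Big(Z^{1/q}(\ell Z_o)^{1/q'}+(\ell Z_o)^{1/q}Z^{1/q'}\Big).$$
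Since $Z_o\le Z$, the last term is at most $18q^3\ell Z_o^{1/q}Z^{1/q'}$. By Young's inequality, this is at most $Z/8+(144q^3\ell)^qZ_o$.

*Step 4: absorption.* Combining Step 3 with (7),
$$Y\le8s_I+\tfrac38Z+(144q^3\ell)^qZ_o+|\mathcal N|+|\mathcal N'|.$$
By (8), $\frac38Z\le\frac34Y$. Moving this term to the left and using (9),
$$|\mathcal D_a|\le Y\le4\big(8s_I+480(288q^3\ell)^qs_I+|\mathcal N|+|\mathcal N'|\big).$$
Taking root mean squares proves the lemma. ∎

**Theorem 2.** *For Alg. 1, both $\mathbb ER_n$ and $\operatorname{sd}(R_n)$ are at most*
$$(Cq^3\ell)^{q+1}\,n^{1/2+1/(2q)}.$$

*Proof.* The mean is covered by Corollary 1.

For every $b$, define $\mathcal D_b$ by starting both runs afresh at $b$. It depends only on the randomness of rounds $t\ge b$. Exchanging the runs reverses its sign, so $\mathbb E\mathcal D_b=0$.

Let $\chi_b$ indicate that $b$ is a meeting time of the runs started at round 1. It depends only on rounds before $b$, and
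$$R_n-R'_n=\sum_{b\le n}\chi_b\mathcal D_b.$$
For $a<b$, the product $\chi_a\chi_b\mathcal D_a$ also depends only on rounds before $b$. The summands are therefore orthogonal. By Lemma 4,
$$2\operatorname{Var}R_n=\mathbb E(R_n-R_n')^2\le(Cq^3\ell)^{2q}\lambda^2\sum_b|I(b)|.$$
The intervals $I(b)$ are distinct and dyadic, so $\sum_b|I(b)|\le\ell n$. ∎

## V. Concentration with Missing Gradients

We return to general $D$, $L$, $T$ and $p_t$.

### A. Observations with Known Probabilities

**Corollary 2.** *Let $\Gamma=\exp(C_0\sqrt{\log T\log\log T})$, where $C_0\ge1$ is a sufficiently large absolute constant. For every schedule, there is an algorithm with $\mathbb ER_T\le\Gamma B$ and $\operatorname{sd}(R_T)\le\Gamma B$ on every function sequence.*

*Proof.* If some $p_t\le T^{-2}$, then $B\ge DLT$ and a constant decision suffices. Otherwise, group the rounds by the power of two $b$ satisfying $1/b\le p_t<2/b$. There are $O(\log T)$ groups, and we treat them separately. A group with $T_b$ rounds satisfies $DL\sqrt{bT_b}\le\sqrt2B$.

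If $T_b<b$, play a constant decision on the group. Its regret is deterministic and at most $DLT_b\le\sqrt2B$.

Otherwise, cut the group into consecutive batches of $b$ rounds. Append simulated zero functions so that the number of batches is a power of two $n\le2T_b/b$. Hold the decision fixed within each batch.

Retain each observation with probability $1/(bp_t)$, so that every round is retained with probability $1/b$. At the end of a batch, return a uniformly chosen retained observation divided by $1-(1-1/b)^b$. Return $0$ if none was retained. By symmetry, this vector is unbiased for a sub-gradient of the batch's average function. Its norm is at most $2L$, and different batches use independent randomness.

Run Alg. 1 on the batches, after rescaling, with $q=4+\lceil\sqrt{\log T/\log\log T}\rceil$. By Theorem 2, the group's regret against $w^*$ has mean and standard deviation at most
$$e^{O(\sqrt{\log T\log\log T})}\,DL\,b\sqrt n.$$
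Since $DLb\sqrt n\le2B$, summing over the groups proves the claim. ∎

### B. Optimal First Moment with Small Variance

It remains to remove $\Gamma$ from the mean. We run the algorithm of Corollary 2 on a small random fraction of the rounds, as a *reference*. Most rounds go to a descent method that is never much worse than the reference. Once that method has gained enough to cover the reference's regret, we follow the reference to the end.

Set
$$\kappa=\Gamma^{-4},\qquad\eta=1/(\Gamma B),\qquad H=\Gamma^7B.$$

> **Alg. 2: Descent tied to a reference.**
> Let $r_t$ be the decision of the algorithm of Corollary 2 for the schedule $(\kappa p_t)$. Start with $y_1=0$ and $\alpha_1=0$. In round $t$, put $v_t=(1-\alpha_t)y_t+\alpha_tr_t$ and independently select one option:
>
> - *Reference*, with probability $\kappa$. Play $r_t$ and pass any observation to the reference algorithm.
> - *Probe*, with probability $\kappa$. Play $w_t=r_t+u_t(v_t-r_t)$, with $u_t$ uniform on $[0,1]$. Set
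> $$\hat\delta_t=\frac{o_t}{\kappa p_t}(1-\kappa-\kappa u_t)\langle\tilde g_t(w_t),v_t-r_t\rangle.$$
> - *Descent*, with probability $1-2\kappa$. Play $v_t$ and set $\hat g_t=o_t\tilde g_t(v_t)/((1-2\kappa)p_t)$.
>
> Estimates that were not set are zero. Update $y_t$ by adaptive descent with $\hat g_t$. With $c_t=\langle\hat g_t,r_t-y_t\rangle$, let $\alpha_{t+1}$ be $\alpha_t-\eta c_t$ clipped to $[0,1]$.
>
> Let $\tau$ be the first $t$ with $\sum_{s\le t}\hat\delta_s\le-H$, or $T$ if there is none. After $\tau$, always play $r_t$, and continue to pass each observation to the reference with probability $\kappa$.

**Theorem 3.** *For every function sequence and every schedule, Alg. 2 satisfies*
$$\mathbb ER_T\le\big(\sqrt2+O(1/\Gamma)\big)B,\qquad\operatorname{sd}(R_T)=O(\Gamma^7B).$$

*Proof.* The sequence $(r_t)$ has exactly the law of the algorithm of Corollary 2 under the schedule $(\kappa p_t)$. Hence $R^{\rm ref}=\sum_t(f_t(r_t)-f_t(w^*))$ has mean and standard deviation at most $\Gamma B/\sqrt\kappa=\Gamma^3B$. In particular, its positive part satisfies $\operatorname{rms}(R^{\rm ref}_+)\le2\Gamma^3B$.

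*The points $v_t$.* Let
$$Q=D^2\sum_{t\le\tau}\|\hat g_t\|^2,\qquad P=\sum_{t\le\tau}\min(\eta c_t^2,|c_t|).$$
Then $\mathbb EQ\le B^2/(1-2\kappa)\le2B^2$. The conditional means of the terms of $P$ sum to at most $2\eta B^2=2B/\Gamma$. The remaining martingale has second moment at most $2B^2$. Thus $\mathbb EP\le2B/\Gamma$ and $\operatorname{rms}(P)\le3B$.

For $\alpha\in[0,1]$, the projection inequality gives
$$2\eta c_t(\alpha_{t+1}-\alpha)\le(\alpha_t-\alpha)^2-(\alpha_{t+1}-\alpha)^2.$$
Also $|\alpha_{t+1}-\alpha_t|\le\min(\eta|c_t|,1)$. Therefore $\sum_{t\le\tau}c_t(\alpha_t-\alpha)\le\alpha^2/(2\eta)+P$. We use this with $\alpha=0$ and $\alpha=1$, noting that
$$\langle\hat g_t,v_t-y_t\rangle=c_t\alpha_t,\qquad\langle\hat g_t,v_t-r_t\rangle=c_t(\alpha_t-1).$$
Since $\mathbb E_t\hat g_t=g_t(v_t)$, convexity and (1) give
$$\sum_{t\le\tau}\big(f_t(v_t)-f_t(w^*)\big)\le\sqrt{2Q}+P+\mathcal N_1,\tag{10}$$
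$$\sum_{t\le\tau}\big(f_t(v_t)-f_t(r_t)\big)\le\Gamma B/2+P+\mathcal N_2.\tag{11}$$
Here $\mathcal N_1$ and $\mathcal N_2$ are stopped martingales with mean zero and second moment at most $2B^2$.

*The probes.* For $t\le\tau$, let $\varphi_t(u)=f_t(r_t+u(v_t-r_t))-f_t(r_t)$, and let $\delta_t=\mathbb E_t[f_t(w_t)-f_t(r_t)]$. Then
$$\delta_t=(1-2\kappa)\varphi_t(1)+\kappa\int_0^1\varphi_t(u)\,du=\int_0^1(1-\kappa-\kappa u)\varphi_t'(u)\,du.$$
For almost every $u$, we have $\varphi_t'(u)=\langle g_t(r_t+u(v_t-r_t)),v_t-r_t\rangle$. Hence $\mathbb E_t\hat\delta_t=\delta_t$. Convexity gives $\varphi_t(u)\le u\varphi_t(1)$, so
$$\delta_t\le\beta\big(f_t(v_t)-f_t(r_t)\big),\qquad\beta=1-3\kappa/2.\tag{12}$$

Put
$$S=\sum_{t\le\tau}\delta_t,\qquad F=\max_{k\le\tau}\Big|\sum_{t\le k}(\hat\delta_t-\delta_t)\Big|.$$
Doob's inequality gives $\operatorname{rms}(F)\le2B/\sqrt\kappa=2\Gamma^2B$. Moreover,
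$$R_T=R^{\rm ref}+S+\mathcal N_3,\tag{13}$$
where $\mathcal N_3$ has mean zero and second moment at most $D^2L^2T\le B^2$.

*Variance.* The threshold has not been reached before round $\tau$, and $|\delta_\tau|\le DL$. Together with (11) and (12), this gives
$$-H-F-DL\le S\le\Gamma B/2+P+|\mathcal N_2|.$$
So $\operatorname{rms}(S)=O(\Gamma^7B)$, and (13) proves the bound on the standard deviation.

*Mean.* If $\tau=T$, then (10) and (12) give
$$R^{\rm ref}+S\le(1-\beta)R^{\rm ref}+\beta\big(\sqrt{2Q}+P+\mathcal N_1\big).$$
If $\tau<T$, then $S\le F-H$. In both cases,
$$R^{\rm ref}+S-\beta\mathcal N_1\le\sqrt{2Q}+P+\tfrac32\kappa R^{\rm ref}_++\big(R^{\rm ref}_++F+|\mathcal N_1|-H\big)_+.$$
Take expectations, and use (13) and $(x-H)_+\le x^2/(4H)$:
$$\mathbb ER_T\le\frac{\sqrt2B}{\sqrt{1-2\kappa}}+\frac{2B}\Gamma+\frac{3B}\Gamma+\frac{O(\Gamma^6B^2)}{\Gamma^7B}=\big(\sqrt2+O(1/\Gamma)\big)B.\qquad∎$$

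### C. Minimax Variance Lower Bound

A constant decision has variance zero, so a lower bound must assume a guarantee on the mean.

**Theorem 4.** *Let $\mathcal K=[-1,1]$, $L=1$ and $p_t=p\le1/2$, so that $B=2\sqrt{T/p}$. Let $A\ge1$ and $pT\ge1024A^2$. Suppose an algorithm has $\mathbb ER_T\le AB$ on every sequence $f_t(w)=g_tw$ with $g_t\in\{-1,1\}$ and noiseless observations. Then on one such sequence,*
$$\operatorname{Var}R_T\ge e^{-1027A^2}B^2.$$

*Proof.* Put $\mu=16A/\sqrt{pT}\le1/2$, and draw a uniform sign $\chi$. Given $\chi$, the pairs $(o_t,g_t)$ are independent under each of two laws:

- Under $\mathbb P$, the sign $g_t$ has mean $\chi\mu$ and is independent of $o_t$.
- Under $\mathbb Q$, it has mean $\chi\mu$ when $o_t=0$ and mean $0$ when $o_t=1$.

The bit $o_t$ has mean $p$ under both laws, so
$$\operatorname{KL}(\mathbb Q\|\mathbb P)=-\tfrac12pT\log(1-\mu^2)\le256A^2.$$

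Under $\mathbb Q$, comparing with the decision $-\chi$ gives
$$R_T\ge\sum_tg_t(w_t+\chi)=(1-p)\mu\Big(T+\chi\sum_tw_t\Big)+\mathcal N,$$
where $\mathcal N$ is a martingale sum with second moment at most $4T$. The decisions are independent of $\chi$ under $\mathbb Q$, so $\chi\sum_tw_t\ge0$ with probability at least $1/2$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $1/4$,
$$R_T\ge\mu T/2-4\sqrt T\ge2AB.$$

For any event $E$, data processing gives
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\operatorname{KL}(\mathbb Q\|\mathbb P)+\log2.$$
Hence $\mathbb P(R_T\ge2AB)\ge e^{-1027A^2}$. Under $\mathbb P$, the sequence is independent of the failures and of the learner's randomness. Some fixed sequence therefore satisfies the same probability bound. Its mean regret is at most $AB$, and the claim follows. ∎

## VI. Conclusion

Under random observation failures, the total loss of gradient descent can fluctuate by a constant fraction of the horizon. These fluctuations are avoidable. Alg. 2 asymptotically keeps the worst-case mean guarantee $\sqrt2B$ and has variance $T^{o(1)}B^2$, in every dimension and for arbitrary Lipschitz convex losses. For a fixed observation probability $p\le1/2$, the least worst-case variance compatible with $O(\sqrt T)$ expected regret is therefore $T^{1+o(1)}$.

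We do not know whether the factor $T^{o(1)}$ can be removed, and our constants are too large for practical use. Our guarantees also require bounded observations and a known schedule, and they use $L$ in place of the realized sub-gradient norms.

## References

[1] H. Gokcesu and S. S. Kozat, "Minimax optimal online stochastic learning for sequences of convex functions under sub-gradient observation failures," arXiv:1904.09369, 2019.

[2] A. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[3] E. Hazan, *Introduction to Online Convex Optimization*, arXiv:1909.05207.

[4] W. Zhang, Y. Zhang, and W. Mo, "Noise-adaptive high-probability regret bounds for online convex optimization," arXiv:2606.08028, 2026.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

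[6] E. Gofer and Y. Mansour, "Lower bounds on individual sequence regret," *Machine Learning*, vol. 103, 2016.

[7] C. Guzmán, N. A. Mehta, and A. Mortazavi, "Best-case lower bounds in online learning," *NeurIPS*, 2021.

[8] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," *NeurIPS*, 2020.

[9] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir, "Reproducibility in optimization: Theoretical framework and limits," *NeurIPS*, 2022.

[10] S. Ahmadi, S. Bhandari, and A. Blum, "Replicable online learning," arXiv:2411.13730, 2024.

[11] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[12] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," *ICML*, 2020.

[13] Z. Zhang, A. Cutkosky, and I. C. Paschalidis, "Unconstrained dynamic regret via sparse coding," *NeurIPS*, 2023.

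[14] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," *COLT*, 2018.

[15] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Annals of Applied Probability*, vol. 23, 2013.

[16] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," *COLT*, 2018.

[17] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, vol. 72, 2008.

[18] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.
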